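\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\def\E{{\cal E}}
\def\G{{\cal G}}
\def\D{{\cal D}}
\def\curl{\mathop{\rm curl}}
\def\dv{\mathop{\rm div}}
\def\lg{\langle}
\def\rg{\rangle}

\title{Selection of orientation maps by a free border\\ in the continuum Mexican hat spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spin Hamiltonian model of Cho and Kim predicts that an orientation map relaxes to a single plane wave, and that its iso-orientation contours meet the area border at right angles. We test both predictions on the ground states of the continuum XY version of the model, in large domains with a free border. For inhibition slightly above the columnar threshold, we prove a lower bound on the border energy. It holds for all maps, with or without pinwheels, and is sharp to third order in the columnar wave number. In this regime the border expels the contours, and the ground states of every sufficiently large disc are close to concentric rings. For every inhibition strength above the threshold, we show that a slight tilt away from the right angle lowers the energy of a wide strip.
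\end{abstract}
\maketitle

Anatomical and optical studies of the striate cortex show that ocular dominance bands and iso-orientation contours (IOCs) tend to reach the margin of the area at steep angles~\cite{LeVay,Obermayer}. Self-organizing models with Mexican hat interactions reproduce much of the layout of these maps~\cite{Swindale}, although the pinwheels in such models often annihilate during development~\cite{Wolf}. Cho and Kim~\cite{Cho} described orientation preference by an XY Hamiltonian of this type, in which columns appear when the inhibitory strength $k$ exceeds $1/4$. They argued that the equilibrium is then a plane wave. From a Laplace equation for the preferred angle, they also inferred that IOCs are perpendicular to the border.

Related questions have been studied in other systems. Zaleski, Pomeau and Pumir~\cite{ZPP} found from amplitude equations that convection rolls prefer a slightly oblique contact with a wall. Edges also orient the helices of chiral magnets~\cite{Colling}. Near the onset of helical order, the bulk energies of frustrated XY lattices lead to the Modica--Mortola functional in one dimension~\cite{CS} and to the Aviles--Giga functional in two~\cite{CFO}. For the latter, Jabin, Otto and Perthame~\cite{JOP} showed that the zero-energy states of a disc are radial, and Lorent~\cite{Lorent} made this quantitative. These two theorems assume a single-valued phase whose contours are prescribed to follow the border. In the cortical model neither property is given.

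In this paper, we show that just above the threshold a free border itself imposes such a condition. The resulting ground states of a disc are far from every plane wave, and their IOCs are nearly parallel to the border. The main step is a pointwise positivity property of the Mexican hat energy next to a border. We combine it with the Modica--Mortola inequality~\cite{MM} and the entropy method of Refs.~\cite{JK,DKMO}. An exact scaling property of the interaction then carries the expansion of the border energy to all $k>1/4$ in a strip.

We use the wavelet interaction of Ref.~\cite{Cho} in the continuum, with unit range and no external stimulus. The columnar wave number is $q=\sqrt{4-1/k}$. A map is any measurable function $S=e^{2i\phi}$ from a domain $\Omega\subset\mathbb R^2$ to the unit circle. Up to a positive factor, the Hamiltonian is
\begin{equation}
H[S]=-\iint_{\Omega\times\Omega}K(x-y)\,S(x)\cdot S(y)\,dx\,dy,\qquad
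K(x)=\frac{4-q^2-|x|^2}{2\pi}\,e^{-|x|^2/2}.
\end{equation}
The transform $\tilde K(p)=(2-q^2+|p|^2)e^{-|p|^2/2}$ has its maximum $\lambda=2e^{-q^2/2}$ at $|p|=q$. Ground states exist in a bounded domain when $q^2\le2$, because $H$ is then concave and weakly continuous on $\{|S|\le1\}$. With $P$ the length of the border, we define the border energy
\begin{equation}
\Gamma[S]=(H[S]+\lambda|\Omega|)/P .
\end{equation}
Let $g(x)=e^{-|x|^2}/\pi$. The smoothed map and its local wave vector are
\begin{equation}
U=\frac{g*(S1_\Omega)}{g*1_\Omega},\qquad m=h(|U|^2)\,{\rm Im}(\bar U\nabla U),
\end{equation}
where $h$ is a fixed smooth function with $h(\rho)=1/\rho$ for $\rho\ge1/2$. Wherever $|U|^2\ge1/2$, the vector $m=\nabla\arg U$ is normal to the IOCs.

\medskip
\noindent{\bf Theorem.} {\it There are absolute constants $q_0,c,C>0$ with the following properties.

(i) Let $\Omega=R\Omega_1$, where $\Omega_1$ is a bounded domain with smooth border. If $0<q<q_0$ and $R\ge R_0(q,\Omega_1)$, every map satisfies
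\begin{equation}
\Gamma[S]\ge\frac{1-q^2}{\sqrt{2\pi}}+\frac{q^3}{3}-Cq^{7/2}+\frac cP\oint_{\partial\Omega}|\nabla U|^2 .\label{eq:main}
\end{equation}
Every ground state satisfies $P^{-1}\oint_{\partial\Omega}|\nabla U|^2\le C_1q^3$, where $C_1$ depends only on $\Omega_1$.

(ii) If in addition $\Omega$ is the disc $|x|<R$, every ground state satisfies, for one choice of sign,
\begin{equation}
\Gamma[S]\le\frac{1-q^2}{\sqrt{2\pi}}+\frac{q^3}{3}+Cq^{7/2},\qquad
\frac1{|\Omega|}\int_\Omega\Big|\frac mq\mp\frac{x}{|x|}\Big|^2dx\le Cq^{1/9}.\label{eq:disc}
\end{equation}

(iii) Let $k>1/4$ be arbitrary. Let $\Omega$ be the strip $0<x_1<R$, with $H$, $|\Omega|$ and $P$ taken per unit length. Let $\Gamma_R(\vartheta)$ be the infimum of $\Gamma$ over the maps $e^{iqx_2\cos\vartheta}u(x_1)$ with $|u|=1$. If $\epsilon=q|\sin\vartheta|<q_0$, then as $R\to\infty$,
\begin{equation}
\frac{\Gamma_R(\vartheta)}{\lambda}=\frac{1-\epsilon^2/2}{2\sqrt{2\pi}}+\frac{\epsilon^3}{6}+O(\epsilon^{7/2})+o(1).\label{eq:strip}
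\end{equation}
Periodic maps that depend on $x_2$ alone have $\Gamma\ge\Gamma_R(0)-o(1)$.}
\medskip

Perpendicular IOCs with the natural spacing would give $|\nabla U|^2\approx q^2$ on the border, which (i) excludes for small $q$. A constant wave vector would make the mean in Eq.~(\ref{eq:disc}) at least $1$. In (iii), $\vartheta$ is the angle between the normal to the border and IOCs of the natural spacing. Thus every sufficiently small nonzero tilt beats the right angle once the strip is wide enough.

We begin by writing the energy as the integral of a local density. For $z\in\mathbb R^2$ put
\begin{align}
a(z)&=\frac12\iint_{\Omega\times\Omega}g(x-z)g(y-z)\,[2+4(x-z)\cdot(y-z)]\,|S(x)-S(y)|^2,\nonumber\\
b(z)&=\frac12\iint_{\Omega\times\Omega}g(x-z)g(y-z)\,|S(x)-S(y)|^2 .
\end{align}
Let $\E=a-q^2b-e_*1_\Omega$, where $e_*=\tilde K(0)-\lambda=-q^4/4+O(q^6)$ is negative. Gaussian integration over $z$ gives
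\[
X:=\int\E\,dz=\frac12\iint_{\Omega\times\Omega}K(x-y)|S(x)-S(y)|^2-e_*|\Omega| .
\]
Since $\iint_{\Omega\times\Omega^c}K=(1-q^2)P/\sqrt{2\pi}+o(P)$, we have
\begin{equation}
\Gamma=\frac{1-q^2}{\sqrt{2\pi}}+\frac XP+o(1).\label{eq:GX}
\end{equation}

In the proofs of (i) and (ii), $q$ is small and fixed, and $R\to\infty$ afterwards. Let $d$ be the signed distance to the border, positive inside, and let $\ell=\ln(1/q)$. The length $L$ will be one of finitely many fixed multiples of $q^{-3/2}$. In a collar of fixed width we write $z=y+tn(y)$, with $y\in\partial\Omega$, $n$ the inward normal and $t=d$. The Jacobian is $1+o(1)$, and all our densities are bounded uniformly in $S$. Errors with integral $o(P)$ or $O(q^{10}P)$ are called negligible and are absorbed into terms $Cq^{7/2}P$.

We extend $S$ by $1$ outside $\Omega$. The region $d<-\ell$ is negligible by Gaussian decay. For $|d|\le\ell$ we may replace $\Omega$ by its tangent half-plane at $y$, which changes $a$, $b$ and $\nabla U$ by $o(1)$. For $d>\ell$ we replace $\Omega$ by the whole plane in the definitions of $a$, $b$, $U$ and $m$. This changes them and their derivatives by $O(e^{-d^2/2})$.

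Consider first the half-plane $x_1>0$ and the normal line $z=(t,0)$. Although the weight in $a$ changes sign, we claim that, with $\alpha=\int_{-\ell}^{\ell}a\,dt$,
\begin{equation}
a\ge0,\qquad |\nabla U|^2\le C(1+t)\alpha\quad(0\le t\le\ell),\qquad
\int_{-\ell}^{\ell}b\,dt\le C\ell^2\alpha .\label{eq:border}
\end{equation}
Put $\xi=\sqrt2(x-z)$ and $s=\sqrt2\,t$. Let $\lg\cdot\rg$ be the standard Gaussian average conditioned on $\xi_1>-s$, let $w$ be the probability of this event, and let $\mu=\lg\xi_1\rg>\max(0,-s)$. Integration by parts gives
\begin{equation}
\lg\xi_1F(\xi_1)\rg=\lg F'(\xi_1)\rg+\mu F(-s).\label{eq:stein}
\end{equation}
In particular $y_0:=1-\mu s=\lg\xi_1^2\rg>\mu^2$, and the variance $1-\mu(s+\mu)$ of $\xi_1$ is below $1$. The variable $Y=1+\mu\xi_1$ exceeds $y_0$. With $f=S-U(z)$, $\nu=\lg|f|^2\rg$ and $j=\lg\xi f\rg$, expansion of the squares gives
\begin{equation}
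a=2w^2\big(\lg Y|f|^2\rg-|j|^2\big),\qquad b=w^2\nu,\qquad\nabla U=\sqrt2\,j .\label{eq:ab}
\end{equation}

Let $\kappa=\lg1/Y\rg$. Equation~(\ref{eq:stein}) with $F=1/Y$ yields
\[
1-\kappa=\mu\lg\xi_1/Y\rg=\mu^2\big(y_0^{-1}-\lg Y^{-2}\rg\big)>\frac{\mu^2}{y_0}(1-\kappa).
\]
As $\mu^2<y_0$, this forces $\kappa<1$. The functions $(Y-1/\kappa)/(\mu Y)$ and $\xi_2/Y$ are orthogonal for the inner product weighted by $Y$. Their products with $f$ are $j_1$ and $j_2$. Their squared norms are $1-(1/\kappa-1)/\mu^2$ and $\kappa$, both below $1$. Bessel's inequality therefore gives $a\ge c(t)b$, with $c(t)$ positive and continuous. For $t\le-1$ the bound $|j|^2\le\nu$ gives $a\ge2\mu|s|b\ge b$. Hence $a\ge0$ everywhere, and $b\le Ca$ for $t\le1$.

For $t\ge0$ we have $w\ge1/2$ and $\mu\le Ce^{-t^2}$, while $y_0$ and the variance of $\xi_1$ are bounded below. Let $N$ be the mean square of the part of $f$ orthogonal to the affine functions of $\xi$. By Eq.~(\ref{eq:ab}),
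\[
y_0\nu\le|j|^2+2a,\qquad N\le\nu-|j|^2\le2a+\mu s\nu .
\]
Now $\partial_tj=\sqrt2\,\lg(\xi_1-\mu)(\xi-\lg\xi\rg)f\rg$. The affine part of $f$ enters here only through $\lg(\xi_1-\mu)^3\rg=O((1+s^2)\mu)$, and the other part contributes $O(\sqrt N)$. Thus
\[
|\partial_tj|\le C\sqrt a+Ce^{-t^2/4}|j| .
\]
We apply Gronwall's inequality from a point $t_0\in[0,1]$, where $|j|\le C\sqrt a$, and average over $t_0$. The result is $|j(t)|\le C\int_0^{\max(t,1)}\sqrt a$. Together with $b\le C(a+|j|^2)$, this proves Eq.~(\ref{eq:border}). Since $q\ell$ is small, it follows that
\begin{equation}
\int_{-\ell}^{\ell}\E\,dt\ge\alpha/2 .\label{eq:layer}
\end{equation}

Next we consider the whole plane, where $\mu=0$ and $w=1$. Here the constraint $|S|=1$ gives the pointwise estimates
\begin{equation}
\lg(1+|\xi|^4)|f|^2\rg\le C\sqrt a,\qquad\big|2b-|m|^2\big|\le Ca,\qquad
|\nabla m|^2+|m|^4+4|\curl m|\le4a+Ca^{5/4}.\label{eq:point}
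\end{equation}
To prove them, write $S=U(z)+j\cdot\xi+r$, with $r$ orthogonal to the affine functions. Then $a=2\lg|r|^2\rg\le2$ and $b=1-|U|^2=|j|^2+a/2$. We have $\nabla^2U=2\lg(\xi\otimes\xi-1)r\rg$, so Bessel's inequality gives $|\nabla^2U|^2\le4a$. Since $|r|\le C(1+|\xi|)$, H\"older's inequality gives $\lg(1+|\xi|^4)|r|^2\rg\le Ca^{3/4}$. Inserting the decomposition into $\lg\xi|S|^2\rg=0$ and $\lg(\xi\otimes\xi-1)|S|^2\rg=0$, we obtain
\begin{equation}
\big|\nabla|U|^2\big|+\big|\nabla^2|U|^2\big|\le C\big(|j|\sqrt a+a^{3/4}\big).\label{eq:amp}
\end{equation}
The identity $\Delta|U|^2=2\,{\rm Re}\,\bar U\Delta U+4|j|^2$ now shows that $|j|^2\le C\sqrt a$. This proves the first estimate and makes the right side of Eq.~(\ref{eq:amp}) $O(a^{3/4})$.

The other two estimates are trivial when $a$ exceeds a small constant. Otherwise $|U|^2>1/2$, and locally $U=Ae^{i\theta}$ with $m=\nabla\theta$ and $\curl m=0$. Moreover $A=1+O(\sqrt a)$, and $\nabla A$ and $\nabla^2A$ are $O(a^{3/4})$. The estimates then follow from $|\nabla^2U|^2\le4a$ and
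\[
e^{-i\theta}\nabla^2U=A(i\nabla m-m\otimes m)+O(a^{3/4}),\qquad 2b=A^2|m|^2+|\nabla A|^2+a .
\]

We can now compare $\E$ with a density of Aviles--Giga type. Define
\[
\G=\tfrac14|\nabla m|^2+\tfrac14(q^2-|m|^2)^2+|\curl m|,\qquad
M=\frac12\int_0^{|m|}(q^2-s^2)_+\,ds ,
\]
and in the collar put $\D=\G-\partial_tM$. Let $\tau$ be the unit tangent to the border. Since $|\partial_tM|\le\frac12(q^2-|m|^2)_+|\partial_tm|$, we have
\begin{equation}
\D\ge\tfrac14|\partial_\tau m|^2+|\curl m|,\qquad 0\le q^3/3-M\le2\G/q .\label{eq:M}
\end{equation}
For $d>\ell$, the following bounds hold, the last one in the collar:
\begin{equation}
\E\ge a/2-Cq^4,\qquad \E\ge c\,\G-Cq^5,\qquad \E\ge\partial_tM+c\,\D-Cq^5 .\label{eq:three}
\end{equation}
Indeed, fix a large constant $C_2$ and use Eq.~(\ref{eq:point}). Where $a\le C_2q^4$, it gives $\E\ge\G-Cq^5$. Where $a>C_2q^4$, it gives $\E\ge a-Cq^2\sqrt a\ge a/2$, $\G\le Ca$ and $|\partial_tM|\le Cq^2\sqrt a\le a/4$. Either case implies all three bounds.

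The errors in Eq.~(\ref{eq:three}) cannot be summed over the whole area, so the bulk must be treated in momentum space. Let
\[
Q(F)=\int(\lambda-\tilde K(p))\,|\tilde F(p)|^2\frac{dp}{(2\pi)^2}.
\]
With $\delta=(|p|^2-q^2)/2$ we have $\tilde K=\lambda(1+\delta)e^{-\delta}$ and $\lambda-\tilde K=\lambda\delta^2\int_0^1se^{-s\delta}ds$. Hence
\begin{equation}
c\min\{1,(|p|^2-q^2)^2\}\le\lambda-\tilde K(p)\le\tfrac14(|p|^2-q^2)^2 .\label{eq:symbol}
\end{equation}
Let $\chi=\chi_0(d/L)$, where $\chi_0$ rises smoothly from $0$ to $1$ on $[1,2]$, and put $\zeta=1-\chi^2$. We claim that
\begin{equation}
\Big|X-\int\zeta\E-Q(\chi S)\Big|\le C(q^{7/2}P+qX_+),\qquad X_+=\max(X,0).\label{eq:split}
\end{equation}

To see this, we use $|S|=1$ to write
\[
Q(\chi S)=\frac12\iint K(x-y)\chi(x)\chi(y)|S(x)-S(y)|^2-e_*\int\chi^2+\int(\tilde K(0)-\tilde K)|\tilde\chi|^2\frac{dp}{(2\pi)^2}.
\]
The last term is $O(q^{7/2}P)$, because its symbol is $O(q^2|p|^2+|p|^4)$. The first two terms are obtained from $\int\chi^2\E$ by replacing $\chi(z)^2$ with $\chi(x)\chi(y)$ in the triple integral. The weight in that integral is invariant under $z\mapsto x+y-z$. The difference of the two factors may therefore be replaced by
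\[
\tfrac12\big[\chi(z)^2+\chi(x+y-z)^2\big]-\chi(x)\chi(y)=O\big(L^{-2}(|x-z|^2+|y-z|^2)\big).
\]
This expression vanishes unless $|x-z|+|y-z|$ exceeds the distance from $z$ to $\{L\le d\le2L\}$. So only the band $L/2<d(z)<3L$ is not negligible. There Eq.~(\ref{eq:point}) bounds the integral over $x$ and $y$ by $CL^{-2}\sqrt a\le CL^{-2}(q^2+a/q^2)$. With $I_a(L)=\int_{\ell<d<L}a$, the left side of Eq.~(\ref{eq:split}) is thus at most $C(q^{7/2}P+qI_a(3L))$.

Combining this with $Q\ge0$, Eq.~(\ref{eq:layer}) and the first bound in Eq.~(\ref{eq:three}) gives
\[
I_a(L)\le2X+Cq^{5/2}P+CqI_a(3L).
\]
We iterate four times and finish with the trivial bound $I_a\le Cq^{-3/2}P$. This yields $I_a(3L)\le C(X_++q^{5/2}P)$ and proves Eq.~(\ref{eq:split}).

The lower bound now follows by integration along the normals. On each of them,
\[
\int_\ell^{2L}\zeta\,\partial_tM\,dt=\frac{q^3}3-M|_{t=\ell}-\int_L^{2L}|\partial_t\zeta|\Big(\frac{q^3}3-M\Big)dt .
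\]
By Eq.~(\ref{eq:border}), $M|_{t=\ell}\le Cq^2\sqrt{\ell\alpha}\le\alpha/4+Cq^4\ell$. Equation~(\ref{eq:split}) at scale $2L$, with Eq.~(\ref{eq:layer}) and the second bound in Eq.~(\ref{eq:three}), gives $\int_{\ell<d<2L}\G\le C(X_++q^{7/2}P)$. By Eq.~(\ref{eq:M}), the last term above then contributes at most $Cq^{1/2}(X_++q^{7/2}P)$ over the whole border.

We insert these estimates, Eq.~(\ref{eq:layer}) and the third bound in Eq.~(\ref{eq:three}) into Eq.~(\ref{eq:split}). This bounds $X+Cq^{1/2}X_+$ below by a positive quantity, so $X>0$. Dividing by $1+Cq^{1/2}$, we find for every map
\begin{equation}
X\ge\Big(\frac{q^3}3-Cq^{7/2}\Big)P+c\Big[\oint_{\partial\Omega}\alpha+\int_{\ell<d<L}\D+Q(\chi S)\Big].\label{eq:master}
\end{equation}
With Eq.~(\ref{eq:GX}), and Eq.~(\ref{eq:border}) at $t=0$, this proves Eq.~(\ref{eq:main}).

For an upper bound we take $S=e^{i\theta}$ with $\theta=\ln\cosh(qd_q)$, where $d_q$ is $d$ mollified over discs of radius $1/q$. Then $|\nabla^nS|\le Cq^n$ for $n\le3$. In the collar, $\theta$ agrees with $\ln\cosh qt$ up to $o(1)$, together with its derivatives. For $|t|\le\ell$ this gives $|\E|\le Cq^4\ell^2$. For $\ell<t<2L$, Taylor expansion gives $a=\frac14|\nabla^2S|^2+O(q^5)$ and $b=\frac12|\nabla S|^2+O(q^3)$. Therefore
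\[
\E=\frac{q^4}{2\cosh^4qt}+O(q^5),\qquad \int\zeta\E\le\Big(\frac{q^3}3+Cq^{7/2}\Big)P .
\]
By Eq.~(\ref{eq:symbol}) and $|\nabla d|=1$,
\[
Q(\chi S)\le\tfrac14\|(\Delta+q^2)(\chi S)\|_2^2\le Cq^{7/2}P+C\int_{d>L}\big(q^2|\nabla^2d_q|^2+q^4|\nabla d_q-\nabla d|^2\big).
\]
The function $d$ is smooth near the border and semiconcave inside. So $\nabla^2d$ is a measure on $\Omega$, of total mass $C(\Omega_1)P$ by scaling. Also $|\nabla^2d_q|\le Cq$ and $|\nabla d_q-\nabla d|\le2$. The standard $L^1$ bounds for mollification then show that the last integral is at most $C(\Omega_1)q^3P$. Hence ground states have $X\le C(\Omega_1)q^3P$ by Eq.~(\ref{eq:split}), which completes (i).

In the disc the last integrand is at most $Cq^4\min\{1,(q|x|)^{-2}\}$, and its integral is $o(P)$. Ground states of the disc therefore have $X\le(q^3/3+Cq^{7/2})P$. This is the first part of (ii). It also shows that the bracket in Eq.~(\ref{eq:master}) is at most $Cq^{7/2}P$. We use this fact at the scales $L=q^{-3/2}$ and $6L$.

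To identify these ground states, we first show that
\begin{equation}
\int_{d>6L}\G\le Cq^{7/2}P .\label{eq:bulk}
\end{equation}
Let $V=g*(\chi S)$, which differs negligibly from $U$ on $d>3L$. Let $W$ be obtained from $V$ by a fixed smooth Fourier cutoff, equal to $1$ for $|p|\le1$ and to $0$ for $|p|\ge2$. Both functions have bounded derivatives. By Eq.~(\ref{eq:symbol}),
\[
\|(\Delta+q^2)V\|_2^2+\|V-W\|_{H^2}^2+\|W-e^{-q^2/4}\chi S\|_2^2\le CQ(\chi S)\le Cq^{7/2}P .
\]
The same bound then holds for $\big\||W|^2-e^{-q^2/2}\chi^2\big\|_2^2$. The spectrum of $|W|^2$ lies in $|p|\le4$, so its derivatives are its convolutions with fixed Schwartz kernels of mean zero. The corresponding convolutions of $\chi^2$ are negligible on $d>3L$. Hence
\[
\big\||V|^2-e^{-q^2/2}\big\|^2_{H^2(d>3L)}\le Cq^{7/2}P .
\]
In particular, the part of this region where $|U|^2\le1/2$ has area at most $Cq^{7/2}P$. On the rest, $\curl m=0$ and, with $A=|U|$,
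\[
\bar U(\Delta+q^2)U=A\Delta A+A^2(q^2-|m|^2)+i(A^2\dv m+m\cdot\nabla A^2).
\]
Thus $(\dv m)^2+(q^2-|m|^2)^2+|\curl m|$ has integral at most $Cq^{7/2}P$ over $d>3L$. Finally we apply the identity $\|\nabla Z\|_2^2=\|\dv Z\|_2^2+\|\curl Z\|_2^2$ to $Z=\chi_0(d/3L)\,m$. The cutoff terms are controlled by $|m|^2\le2q^2+(q^2-|m|^2)^2/q^2$, and Eq.~(\ref{eq:bulk}) follows.

Now put $I(t)=\int_{d>t}\G$. Since $\G=\D+\partial_tM$, we have $I(\ell)\le Cq^3P$. By Eq.~(\ref{eq:M}),
\[
I(t)\le Cq^{7/2}P-(2/q)\,I'(t)\qquad(\ell\le t\le6L).
\]
Integration gives $I(2\ell/q)\le Cq^{7/2}P$. We can therefore choose $t_1\in[2\ell/q,3\ell/q]$ with $\oint_{d=t_1}\G\le Cq^{9/2}P$. Along a normal, $\partial_t(m\cdot\tau)=n\cdot\partial_\tau m\pm\curl m$, whose square is at most $C\D$. With Eq.~(\ref{eq:border}) this gives
\[
\oint_{d=t_1}(m\cdot\tau)^2\le C\ell\oint_{\partial\Omega}\alpha+Ct_1\int_{\ell<d<t_1}\D\le C\ell q^{5/2}P .
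\]
The rescaled field $v(x)=m((R-t_1)x)/q$ on the unit disc $B$ thus satisfies
\begin{gather}
\int_B\Big(\big|1-|v|^2\big|\,|\nabla v|+|\curl v|\Big)\le Cq^{1/2},\qquad\int_B(1-|v|^2)^2=o(1),\nonumber\\
\oint_{\partial B}\big[(v\cdot\tau)^2+(1-|v|^2)^2\big]\le C\ell q^{1/2}.\label{eq:v}
\end{gather}

These bounds force $v$ to be nearly radial. We give a direct argument, since $v$ need not be a gradient and the sign of its normal component is not prescribed. Write $\hat v=v/|v|=(\cos\psi,\sin\psi)$ and $\hat v^\perp=(-\sin\psi,\cos\psi)$, with $\psi$ arbitrary where $v=0$. For $l=0,2,3$ define
\[
\Phi_l(v)=\eta(|v|)\,e^{il\psi}\big[\,l\hat v+i\hat v^\perp-i(l^2-1)(|v|-1)\hat v^\perp\big],
\]
where $\eta$ is smooth, supported in $(1/2,2)$ and equal to $1$ near $1$. On $|v|=1$ the derivative of $\Phi_l$ is the antisymmetric matrix $i(l^2-1)e^{il\psi}(\hat v\otimes\hat v^\perp-\hat v^\perp\otimes\hat v)$. Hence $|\dv\Phi_l(v)|\le C(|\curl v|+|1-|v||\,|\nabla v|)$, and
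\begin{equation}
\int_B|\dv\Phi_l(v)|\le Cq^{1/2}.\label{eq:entropy}
\end{equation}

Let $\omega$ be the polar angle of $x$, and put $\hat x=x/|x|$, $\gamma=\psi-\omega$ and $\varphi=|x|e^{-3i\omega}$. Direct computation gives
\begin{align*}
{\rm Re}\,[\nabla\varphi\cdot\Phi_3(v)]&={\rm Re}\,[e^{3i\gamma}(6\cos\gamma-10i\sin\gamma)]+O(|1-|v||)\\
&=6-16\sin^4\gamma+O(|1-|v||)&&\text{in }B,\\
{\rm Re}\,[\varphi\,\hat x\cdot\Phi_3(v)]&=\eta(|v|)\,[3\cos\gamma\cos3\gamma+(9-8|v|)\sin\gamma\sin3\gamma]\\
&=3+O\big((v\cdot\tau)^2+(1-|v|)^2\big)&&\text{on }\partial B .
\end{align*}
The constants $6$ and $3$ both integrate to $6\pi$ and cancel in the divergence theorem. Equations~(\ref{eq:v}) and (\ref{eq:entropy}) leave $\int_B\sin^4\gamma\le C\ell q^{1/2}$. If $\varsigma(x)=\pm1$ is the sign of $\cos\gamma$, we conclude that
\begin{equation}
\|v-\varsigma\hat x\|_{L^4(B)}\le Cq^{1/9}.\label{eq:L4}
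\end{equation}

It remains to show that $\varsigma$ is nearly constant. We use Bogovskii's theorem~\cite{Bog}: every $F\in L^4(B)$ of mean zero equals $\dv Z$ for some $Z\in W_0^{1,4}(B;\mathbb R^2)$ with $\|\nabla Z\|_4\le C\|F\|_4$. Take $F=\varsigma-\bar\varsigma$, where $\bar\varsigma$ is the mean of $\varsigma$. Then $\|Z\|_\infty\le C$, and
\[
Z=\varphi_0\Phi_0(\hat x)+\varphi_2\Phi_2(\hat x),\qquad
\varphi_0=-iZ\cdot\hat x^\perp-\tfrac12Z\cdot\hat x,\qquad\varphi_2=\tfrac12e^{-2i\omega}Z\cdot\hat x .
\]
Both $\varphi_l$ are bounded in $L^\infty\cap W_0^{1,4/3}$, because $1/|x|\in L^{4/3}(B)$. The fields $\Phi_l(\hat x)$ are divergence free away from the origin, and $\Phi_0$ and $\Phi_2$ are odd. Therefore
\[
\pi(1-\bar\varsigma^2)=\int_B\varsigma\dv Z=\sum_{l=0,2}\int_B\nabla\varphi_l\cdot\Phi_l(\varsigma\hat x).
\]
Replacing $\varsigma\hat x$ by $v$ costs at most $Cq^{1/9}$, by Eq.~(\ref{eq:L4}). After this replacement, integration by parts and Eq.~(\ref{eq:entropy}) bound the sum by $Cq^{1/2}$. So $\varsigma$ has one sign outside a set of area $Cq^{1/9}$. The omitted collar has vanishing relative area, and Eq.~(\ref{eq:L4}) completes the proof of (ii).

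We turn to the strip, with any $k>1/4$. For $S=e^{iqx_2\cos\vartheta}u(x_1)$, the energy per unit length is a quadratic form in $u$ whose kernel has the transform
\[
\tilde K(p_1,q\cos\vartheta)=\lambda(1+\delta)e^{-\delta},\qquad\delta=(p_1^2-\epsilon^2)/2 .
\]
Thus $\Gamma_R(\vartheta)/\lambda$ depends on $k$ and $\vartheta$ only through $\epsilon$. It can be computed in the model with wave number $\epsilon$, using maps $u(x_1)$.

For $\epsilon>0$, the derivation of Eq.~(\ref{eq:master}) applies to these maps with all integrals taken per unit length. The upper bound applies to the profile $\theta'=\epsilon\tanh(\epsilon x_1)\tanh(\epsilon(R-x_1))$, for which $Q(\chi S)=O(\epsilon^{7/2})$. Hence
\[
\frac{\Gamma_R(\vartheta)}\lambda=\frac{e^{\epsilon^2/2}}2\Big[\frac{1-\epsilon^2}{\sqrt{2\pi}}+\frac{\epsilon^3}3+O(\epsilon^{7/2})\Big]+o(1),
\]
which is Eq.~(\ref{eq:strip}). For $\epsilon=0$ we have $X=\int a$. At each point the farther border has an exponentially small effect, so $X\ge-o(1)$ by Eq.~(\ref{eq:border}). A constant $u$ gives $X=0$, and Eq.~(\ref{eq:strip}) holds again.

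Finally, the border energy of a periodic map $S(x_2)$ is an average of those of its Fourier modes $e^{ipx_2}$. Each of these equals $\frac R2(\lambda-\tilde K(0,p))$ plus a term that converges, uniformly in $p$, to a bounded continuous function. Their infimum therefore tends to the limiting value at $|p|=q$, which is $\lim\Gamma_R(0)$. This proves (iii).

The boundary argument of Ref.~\cite{Cho} says that the normal derivative of the preferred angle vanishes at the border, and (i) agrees with this to leading order. It does not fix the contact angle, because near the threshold the tangential derivative is suppressed as well. Keeping the full wave number at the border costs an energy of order $q^2$ per unit length. Letting it grow from zero along the normal costs only $q^3/3$. Since all wave directions have the same bulk energy, this difference selects the map throughout the disc.

We have not computed $q_0$, or shown that the mean in Eq.~(\ref{eq:disc}) tends to zero as $R\to\infty$ at fixed $k$. Away from the threshold, (iii) excludes the perpendicular state of a wide strip but does not identify the ground state. Lattice anisotropy, relaxation dynamics and ocular dominance are not covered. Within the continuum XY model near the threshold, however, IOCs that meet the border at right angles cannot be explained by energy minimization with a free border.

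\end{document}
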